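# A Short Proof of the Efficiency of Divide-and-Conquer Sparse Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and others (2018) showed that their divide-and-conquer (DAC) estimator for the Cox model is asymptotically equivalent to the full-sample estimator when $n_0$ subjects are split into $K=o(n_0^{1/2})$ subsets. This paper gives a short proof based on an exact identity: the mean squared distance between the DAC score and the full-sample score equals the expected information lost by splitting. Both information matrices have the same limit, so this distance is negligible, and one Taylor expansion completes the proof. No empirical process bound or subset-specific remainder rate is needed. The argument also allows $K=o(n_0^{1-2^{-\mathcal I}})$ when $\mathcal I$ updates are made. Proofs of variable selection consistency, the oracle property and the required single-sample facts are included.

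*Key words:* Adaptive LASSO; Cox proportional hazards model; Divide-and-conquer; Information identity; Stratified partial likelihood.

## 1. Introduction

Survival data from insurance claims and health records can contain millions of subjects, too many for a penalized Cox model to be fitted in one piece. The $\mathrm{DAC}_{\rm lin}$ algorithm of Wang and others (2018) splits the sample into $K$ subsets of size $n$. It maximizes the partial likelihood (PL) on one subset and updates the result using all subsets. It then applies the adaptive LASSO (Zou, 2006; Zhang and Lu, 2007) through the least square approximation of Wang and Leng (2007). Their main theorem says that this loses no first-order efficiency.

The difficulty is that splitting changes the risk sets, so the subset scores do not add up to the full-sample score. Wang and others (2018) start from uniform convergence rates for the risk-set averages. They compare each subset update with that subset's own PL maximizer, expand the maximizer, and replace its score by a sum of independent terms. Each operation leaves a remainder of order $n^{-1}$, and the remainders must then be controlled across a growing number of subsets.

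Several related results are available. Adding up site-specific PLs is a familiar way to fit a stratified Cox model (Narasimhan and others, 2014). Huang and Huo (2015) studied distributed one-step estimation for criteria that are sums over subjects, where the risk-set problem does not arise. Bayle and others (2023) analyzed a different iterative algorithm for high-dimensional Cox models by means of high-probability bounds. The work closest to the present argument is Zeng and others (2024). For batches of fixed size, they showed that the variance of the batch score equals its expected information, and that doubling the batch size cannot decrease the information per subject.

In this paper, the DAC score is compared directly with the full-sample score. Their difference is uncorrelated with the DAC score, so its variance is a difference of two expected informations. This type of identity is familiar from Hausman (1978). The treatment of the Newton steps is also standard (Bickel, 1975; Robinson, 1988). The contribution is to show that the identity replaces all of the subset-level rate estimates.

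Section 2 sets out the algorithm and states the theorem. Section 3 discusses what the proof saves and where it stops. The proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and Settings

Let $(X_i,\Delta_i,Z_i(\cdot))$, $i=1,\dots,n_0$, be independent and identically distributed follow-up times, event indicators and predictable covariate processes in $\mathbb R^p$. Write

$$N_i(t)=\Delta_iI(X_i\le t),\qquad w_i(t,\beta)=I(X_i\ge t)\,e^{\beta^\top Z_i(t)} .$$

Assume the Cox model with coefficient $\beta_0$, absolutely continuous cumulative baseline hazard $\Lambda_0$ and conditionally independent censoring. Thus no two of the $N_i$ jump together, and

$$M_i(t)=N_i(t)-\int_0^tw_i(u,\beta_0)\,d\Lambda_0(u)$$

are martingales with respect to the joint history. Integrals without limits run over the whole follow-up period, which may be infinite. **An omitted argument $\beta$ always means $\beta_0$.** Vectors carry the Euclidean norm and matrices the operator norm.

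For an index set $\Omega$ of size $n_\Omega$, let $\bar Z_\Omega(t,\beta)$ and $V_\Omega(t,\beta)$ be the mean and covariance matrix of $\{Z_i(t):i\in\Omega\}$ under weights proportional to $w_i(t,\beta)$. Both are zero if nobody is at risk. The normalized log PL is

$$\hat\ell_\Omega(\beta)=\frac1{n_\Omega}\sum_{i\in\Omega}\Delta_i\Big\{\beta^\top Z_i(X_i)-\log\sum_{j\in\Omega}w_j(X_i,\beta)\Big\}.$$

Its gradient and negative Hessian are

$$\hat U_\Omega(\beta)=\frac1{n_\Omega}\sum_{i\in\Omega}\int\{Z_i(t)-\bar Z_\Omega(t,\beta)\}\,dN_i(t),\qquad \hat{\mathbb A}_\Omega(\beta)=\frac1{n_\Omega}\sum_{i\in\Omega}\int V_\Omega(t,\beta)\,dN_i(t).$$

In particular $\hat\ell_\Omega$ is concave. Its maximizer is denoted by $\tilde\beta_\Omega$, and the subscript "full" stands for $\Omega=\{1,\dots,n_0\}$.

Let $\mu(t)$ and $v(t)$ be the mean and covariance matrix of $Z_1(t)$ under the weight $w_1(t)/Ew_1(t)$, both zero if $Ew_1(t)=0$. The population information is $\mathbb A=E\{\Delta_1v(X_1)\}$. The standing assumptions are

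$$p\text{ is fixed},\qquad \sup_t\|Z_i(t)\|\le B\text{ for a constant }B,\qquad \mathbb A\text{ is positive definite}. \tag{1}$$

All three are also required by Wang and others (2018).

The proof uses the classical limits for a single, undivided sample (Andersen and Gill, 1982). As $m=n_\Omega\to\infty$,

$$\hat{\mathbb A}_\Omega\to_p\mathbb A,\qquad m^{1/2}\hat U_\Omega\to_d\mathcal N(0,\mathbb A),\qquad \tilde\beta_\Omega-\beta_0=\mathbb A^{-1}\hat U_\Omega+o_p(m^{-1/2}). \tag{2}$$

For completeness, Section 4.2 derives them from (1).

Let $\mathcal A=\{j:\beta_{0j}\ne0\}$. A superscript $\mathcal A$ selects the corresponding subvector or principal submatrix. The benchmark for sparse estimation is

$$\hat\beta_{\rm full}=\arg\max_\beta\Big\{\hat\ell_{\rm full}(\beta)-\lambda_{n_0}\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_{{\rm init},j}|^\gamma}\Big\},$$

where $\gamma>0$ and $\tilde\beta_{\rm init}$ is any $n_0^{1/2}$-consistent estimator. A zero denominator forces the corresponding coordinate to be zero.

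### 2.2 The $\mathrm{DAC}_{\rm lin}$ Algorithm

Partition the subjects, independently of the data, into sets $\Omega_1,\dots,\Omega_K$ of size $n=n_0/K$. By conditioning, the partition may be treated as fixed. Put

$$\hat U_{\rm DAC}(\beta)=\frac1K\sum_{k=1}^K\hat U_{\Omega_k}(\beta),\qquad \hat{\mathbb A}_{\rm DAC}(\beta)=\frac1K\sum_{k=1}^K\hat{\mathbb A}_{\Omega_k}(\beta).$$

The algorithm of Wang and others (2018) is as follows.

*Step (i).* Set $\tilde\beta^{[0]}=\tilde\beta_{\Omega_1}$.

*Step (ii).* For $\iota=1,\dots,\mathcal I$, compute

$$\tilde\beta^{[\iota]}=\tilde\beta^{[\iota-1]}+\hat{\mathbb A}_{\rm DAC}(\tilde\beta^{[\iota-1]})^{-1}\hat U_{\rm DAC}(\tilde\beta^{[\iota-1]}),$$

and set $\tilde\beta_{\rm DAC}=\tilde\beta^{[\mathcal I]}$.

*Step (iii).* Compute

$$\hat\beta_{\rm DAC}=\arg\min_\beta\Big\{\tfrac12(\beta-\tilde\beta_{\rm DAC})^\top\hat{\mathbb A}_{\rm DAC}(\tilde\beta_{\rm DAC})(\beta-\tilde\beta_{\rm DAC})+\lambda_{n_0}\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_{{\rm DAC},j}|^\gamma}\Big\}.$$

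The original presents step (ii) as an average of $K$ subset updates. These share one matrix, so their average is the expression above, which is Newton's method for the stratified log PL $K^{-1}\sum_k\hat\ell_{\Omega_k}$. Estimators may be defined arbitrarily when an inverse or a unique optimizer fails to exist. The proofs show that the probability of this tends to zero.

**Theorem.** *Assume (1), fix $\mathcal I\ge1$, and let $n_0\to\infty$ with $K=o(n_0^{1-2^{-\mathcal I}})$.*

*(a) The unpenalized estimator satisfies*

$$n_0^{1/2}(\tilde\beta_{\rm DAC}-\tilde\beta_{\rm full})\to_p0,\qquad \hat{\mathbb A}_{\rm DAC}(\tilde\beta_{\rm DAC})\to_p\mathbb A .$$

*(b) Suppose also that $n_0^{1/2}\lambda_{n_0}\to0$ and $n_0^{(1+\gamma)/2}\lambda_{n_0}\to\infty$. Then each $\hat\beta\in\{\hat\beta_{\rm DAC},\hat\beta_{\rm full}\}$ has support $\mathcal A$ with probability tending to one, and*

$$n_0^{1/2}(\hat\beta^{\mathcal A}-\beta_0^{\mathcal A})=(\mathbb A^{\mathcal A})^{-1}n_0^{1/2}\hat U_{\rm full}^{\mathcal A}+o_p(1)\to_d\mathcal N\big(0,(\mathbb A^{\mathcal A})^{-1}\big).$$

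*In particular, $n_0^{1/2}(\hat\beta_{\rm DAC}-\hat\beta_{\rm full})\to_p0$.*

The assumption $K=o(n_0^{1/2})$ of Wang and others (2018) implies the condition above for every $\mathcal I\ge1$, so the theorem contains their result. The key to the proof is the identity

$$n_0\,E\big\|\hat U_{\rm full}-\hat U_{\rm DAC}\big\|^2=\operatorname{tr}E\big(\hat{\mathbb A}_{\rm full}-\hat{\mathbb A}_{\rm DAC}\big), \tag{3}$$

which holds for every $n$ and $K$.

### 2.3 Tuning and Standard Error Calculation

Part (b) applies, for example, to $\lambda_{n_0}=n_0^{-a}$ with $1/2<a<(1+\gamma)/2$. Restrict $\hat{\mathbb A}_{\rm DAC}(\tilde\beta_{\rm DAC})$ to the selected coordinates and invert it. By the theorem, this consistently estimates $(\mathbb A^{\mathcal A})^{-1}$. The resulting Wald intervals for the nonzero coefficients therefore have the nominal asymptotic coverage. As in the original paper, the theorem concerns tuning sequences with the stated rates, and makes no claim about tuning by an information criterion.

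## 3. Discussions

The saving comes from the factor $n_0$ on the left of (3). The two scores must agree to order $o_p(n_0^{-1/2})$, and (3) delivers this as soon as the two expected informations have a common limit, however slowly they approach it. Consistency of the ordinary observed information at the single point $\beta_0$ is therefore enough. Uniform rates in $(t,\beta)$, the maximizers on subsets $2,\dots,K$, and the averaging of $K$ stochastic remainders all disappear from the proof. Nor is a finite time horizon or a lower bound on the size of the risk sets needed.

The proof also shows that the restriction on $K$ comes only from stopping Newton's method early. One update permits $K=o(n_0^{1/2})$, and the two updates recommended by Wang and others (2018) permit $K=o(n_0^{3/4})$. By the lemma in Section 4.2, the exact maximizer of the stratified PL is equivalent to $\tilde\beta_{\rm full}$ whenever $n\to\infty$.

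Identity (3) relies on the Cox model being correctly specified. Misspecified models and growing $p$ are outside both the original theorem and this one.

## 4. Appendix

Two standard formulas for counting process martingales are used (Fleming and Harrington, 1991, Chapter 2). For bounded predictable vector processes $G_i$ and $H_i$,

$$E\int H_i\,dN_i=E\int H_iw_i\,d\Lambda_0, \tag{4}$$

$$E\Big\{\Big(\sum_i\int G_i\,dM_i\Big)\Big(\sum_i\int H_i\,dM_i\Big)^{\!\top}\Big\}=\sum_iE\int G_iH_i^\top w_i\,d\Lambda_0. \tag{5}$$

They hold over the whole follow-up period because $E\int w_i\,d\Lambda_0=P(\Delta_i=1)\le1$.

### 4.1 Proof of Part (a)

The condition on $K$ implies $n\to\infty$.

**The information.** Clearly $\|V_\Omega(t,\beta)\|\le B^2$. The derivative of $V_\Omega$ with respect to $\beta$ in a direction $h$ is the weighted mean of $(Z_i-\bar Z_\Omega)(Z_i-\bar Z_\Omega)^\top\{h^\top(Z_i-\bar Z_\Omega)\}$. Its norm is at most $2B\|h\|\,\|V_\Omega\|$. Each subject has at most one event, so

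$$\|\hat{\mathbb A}_\Omega(\beta)\|\le B^2,\qquad\|\hat{\mathbb A}_\Omega(\beta)-\hat{\mathbb A}_\Omega(\beta')\|\le2B^3\|\beta-\beta'\|. \tag{6}$$

The average $\hat{\mathbb A}_{\rm DAC}$ inherits these bounds. By (2), bounded convergence and the triangle inequality,

$$E\|\hat{\mathbb A}_{\rm full}-\mathbb A\|\to0,\qquad E\|\hat{\mathbb A}_{\rm DAC}-\mathbb A\|\le E\|\hat{\mathbb A}_{\Omega_1}-\mathbb A\|\to0. \tag{7}$$

**The score.** For bounded predictable processes $c_1,\dots,c_K$, define

$$U_c=\frac1{n_0}\sum_{k=1}^K\sum_{i\in\Omega_k}\int(Z_i-c_k)\,dM_i .$$

Weighted deviations from a weighted mean sum to zero: $\sum_{i\in\Omega}w_i(Z_i-\bar Z_\Omega)=0$. Hence $dN_i$ can be replaced by $dM_i$ in $\hat U_\Omega$. The choice $c_k=\bar Z_{\Omega_k}$ therefore gives $U_c=\hat U_{\rm DAC}$, and the choice $c_k=\bar Z_{\rm full}$ gives $U_c=\hat U_{\rm full}$. The same zero sum shows that, whatever $c_k$ is,

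$$\sum_{i\in\Omega_k}w_i(Z_i-c_k)^\top(Z_i-\bar Z_{\Omega_k})=\sum_{i\in\Omega_k}w_i\operatorname{tr}V_{\Omega_k}.$$

Integrate against $d\Lambda_0$, sum over $k$ and take expectations. Applying (5) on the left and (4) on the right gives

$$n_0\,E\big(U_c^\top\hat U_{\rm DAC}\big)=\operatorname{tr}E\hat{\mathbb A}_{\rm DAC}\qquad\text{for every }c. \tag{8}$$

Thus $n_0E\|\hat U_{\rm DAC}\|^2$ and $n_0E(\hat U_{\rm full}^\top\hat U_{\rm DAC})$ both equal $\operatorname{tr}E\hat{\mathbb A}_{\rm DAC}$. The case $K=1$ gives $n_0E\|\hat U_{\rm full}\|^2=\operatorname{tr}E\hat{\mathbb A}_{\rm full}$. Expanding the square proves (3). By (7) the right side of (3) tends to zero, so

$$\hat U_{\rm DAC}=\hat U_{\rm full}+o_p(n_0^{-1/2}). \tag{9}$$

**The updates.** Let $b$ be any consistent estimator of $\beta_0$, and let $b^+$ be its update under step (ii). By (6) and (7), $\hat{\mathbb A}_{\rm DAC}(b)\to_p\mathbb A$. Taylor's formula at $b$ and (6) give

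$$\hat{\mathbb A}_{\rm DAC}(b)(b^+-\beta_0)=\hat U_{\rm DAC}(b)+\hat{\mathbb A}_{\rm DAC}(b)(b-\beta_0)=\hat U_{\rm DAC}(\beta_0)+r,$$

where $\|r\|\le B^3\|b-\beta_0\|^2$. This bound holds for every dataset, so the dependence of $b$ on the data is harmless. Solving for $b^+$ and using (9) and (2),

$$b^+-\tilde\beta_{\rm full}=o_p(n_0^{-1/2})+O_p(\|b-\beta_0\|^2). \tag{10}$$

By (2), $\tilde\beta^{[0]}-\beta_0=O_p(n^{-1/2})$ and $\tilde\beta_{\rm full}-\beta_0=O_p(n_0^{-1/2})$. Induction with (10) shows that every iterate is consistent and that

$$\tilde\beta^{[\iota]}-\tilde\beta_{\rm full}=o_p(n_0^{-1/2})+O_p\big(n^{-2^{\iota-1}}\big),\qquad\iota=1,\dots,\mathcal I .$$

The condition on $K$ says exactly that $n^{-2^{\mathcal I-1}}=o(n_0^{-1/2})$. This proves the first assertion of (a). The second is the convergence of $\hat{\mathbb A}_{\rm DAC}(b)$ at $b=\tilde\beta_{\rm DAC}$. ∎

### 4.2 The Single-Sample Limits

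This section proves the classical facts (2) for $\Omega=\{1,\dots,m\}$. From Section 4.1 it uses only the finite-sample statements (6) and (8), whose proofs did not involve (2).

**First limit.** By (4) and exchangeability,

$$E\Big\|\hat{\mathbb A}_\Omega-\frac1m\sum_{i=1}^m\Delta_iv(X_i)\Big\|\le\int E\big\{\|V_\Omega(t)-v(t)\|\,w_1(t)\big\}\,d\Lambda_0(t).$$

At each fixed $t$ with $Ew_1(t)>0$, the law of large numbers gives $V_\Omega(t)\to_pv(t)$, so the integrand tends to zero by bounded convergence. At every $t$ the integrand is at most $2B^2Ew_1(t)$, whose integral is at most $2B^2$. The right side therefore tends to zero by dominated convergence. Since $m^{-1}\sum_i\Delta_iv(X_i)\to_p\mathbb A$, the first limit follows. By (6), also $E\hat{\mathbb A}_\Omega\to\mathbb A$.

**Second limit.** Take $K=1$, $n_0=m$ and $c_1=\mu$ in the definition of $U_c$. By (4) and (5), $U_\mu$ is an average of $m$ independent, identically distributed vectors with mean zero and covariance $\mathbb A$. By (8),

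$$m\,E\|U_\mu-\hat U_\Omega\|^2=\operatorname{tr}\mathbb A-\operatorname{tr}E\hat{\mathbb A}_\Omega\to0 .$$

The ordinary central limit theorem for $U_\mu$ now gives the second limit.

**Third limit.** Apply the following lemma to $G=\hat\ell_\Omega$. It is a smooth case of the standard concavity argument (Andersen and Gill, 1982; Hjort and Pollard, 1993).

**Lemma.** *Let $G=G_m$ be random concave functions on $\mathbb R^q$ whose Hessians are Lipschitz with a fixed constant. Suppose that $\nabla G(\theta_0)=O_p(m^{-1/2})$ and $-\nabla^2G(\theta_0)\to_pJ$, a fixed positive definite matrix. Then $G$ has a unique maximizer $\hat\theta$ with probability tending to one, and*

$$\hat\theta-\theta_0=J^{-1}\nabla G(\theta_0)+o_p(m^{-1/2}).$$

*Proof.* Uniformly on the sphere $\|h\|=m^{-1/3}$, Taylor's formula gives

$$G(\theta_0+h)-G(\theta_0)=-\tfrac12h^\top Jh+o_p(m^{-2/3}).$$

With probability tending to one, this is negative on the whole sphere and $\nabla^2G$ is negative definite on the enclosed ball. Then $G$ has a stationary point $\hat\theta$ in the ball, which by concavity is its unique global maximizer. A second expansion gives

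$$0=\nabla G(\theta_0)+\nabla^2G(\theta_0)(\hat\theta-\theta_0)+O(m^{-2/3}).$$

Solving for $\hat\theta-\theta_0$ proves the claim. ∎

### 4.3 Proof of Part (b)

The proof constructs a solution supported on $\mathcal A$ and checks its optimality, as is usual for the LASSO (see, for example, Wainwright, 2009).

Both estimators maximize a function of the form $F(\beta)-\sum_j\omega_j|\beta_j|$. For $\hat\beta_{\rm full}$, $F=\hat\ell_{\rm full}$. For $\hat\beta_{\rm DAC}$, $F$ is minus the quadratic in step (iii), so that $\nabla F(\beta_0)=\hat{\mathbb A}_{\rm DAC}(\tilde\beta_{\rm DAC})(\tilde\beta_{\rm DAC}-\beta_0)$. In both cases $F$ is concave and its Hessian obeys the bounds (6). By (2) and part (a),

$$\nabla F(\beta_0)=\hat U_{\rm full}+o_p(n_0^{-1/2}),\qquad-\nabla^2F(\beta_0)\to_p\mathbb A .$$

Also $\omega_j=\lambda_{n_0}/|b_j|^\gamma$ for an $n_0^{1/2}$-consistent estimator $b$. The conditions on $\lambda_{n_0}$ therefore give

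$$n_0^{1/2}\omega_j\to_p0\quad(j\in\mathcal A),\qquad n_0^{1/2}\omega_j=\frac{n_0^{(1+\gamma)/2}\lambda_{n_0}}{|n_0^{1/2}b_j|^\gamma}\to_p\infty\quad(j\notin\mathcal A). \tag{11}$$

Let $\beta_*$ maximize $F(\beta)-\sum_{j\in\mathcal A}\omega_j\operatorname{sgn}(\beta_{0j})\beta_j$ over vectors that vanish outside $\mathcal A$. If $\mathcal A$ is empty, this means $\beta_*=0$. The lemma, with $m=n_0$ and $J=\mathbb A^{\mathcal A}$, gives

$$\beta_*^{\mathcal A}-\beta_0^{\mathcal A}=(\mathbb A^{\mathcal A})^{-1}\hat U_{\rm full}^{\mathcal A}+o_p(n_0^{-1/2}). \tag{12}$$

Hence $\beta_*$ has the same signs as $\beta_0$ with probability tending to one. Moreover $\nabla F(\beta_*)=O_p(n_0^{-1/2})$, because the Hessian of $F$ is bounded. By stationarity on $\mathcal A$ and by (11), with probability tending to one,

$$\partial_jF(\beta_*)=\omega_j\operatorname{sgn}(\beta_{*j})\quad(j\in\mathcal A),\qquad|\partial_jF(\beta_*)|<\omega_j\quad(j\notin\mathcal A).$$

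These subgradient conditions make $\beta_*$ a maximizer of the concave function $F(\beta)-\sum_j\omega_j|\beta_j|$ over $\mathbb R^p$. With probability tending to one it is the only maximizer, since $F$ is then strictly concave near $\beta_*$. Thus $P(\hat\beta=\beta_*)\to1$, and part (b) follows from (12) and (2). ∎
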